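# The Minimum Age of Information of Dual Updating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Age of Information (AoI) and peak AoI (PAoI) at a monitor served by parallel sensors. The sensors are independent and stationary, have i.i.d. service times, and neither wait nor preempt. For two sensors, Chen *et al.* derived both averages when one service time is exponential and the other is exponential or deterministic. At equal rates, these systems reduce the average AoI of a single exponential queue by 37.5% and 39.7%. We determine the best possible reduction. For service rates $\mu_A\ge\mu_B$, the infimum of the average AoI over all pairs of service time distributions is exactly $\frac{3}{2\mu_A}-\frac{3\mu_B}{8\mu_A^2}$, a reduction of 43.75% at equal rates. It is approached when one sensor is deterministic and the other serves in half that time, apart from rare long services. We also give the AoI and PAoI distributions for any number of sensors with arbitrary finite-mean service times. For two or more sensors with given rates, we find the infimum of the average PAoI exactly and that of the average AoI within a factor of two.

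**Index Terms**—Age of information, dual-queue, general service time, extremal distribution.

## I. Introduction

Remote monitoring and control in the Internet of Things depend on recent observations of a physical process. The Age of Information (AoI) measures how recent they are [1]. It is the time $\Delta(t)$ that has passed since the newest update held by the monitor was generated. The peak AoI (PAoI) is the value of this process just before it is reduced [2].

One way to lower both metrics is to let several sensors report the same process over separate channels. Updates can then overtake one another, and the benefit of an added sensor depends on the whole distribution of its service time. This paper determines how large that benefit can be for two sensors.

### A. Related Works

The closest work is that of Chen *et al.* [3], who considered two zero-wait sensors. They obtained the average AoI and PAoI of the M-M system, with two exponential servers, and of the M-D system, with one exponential and one deterministic server. The average AoI for any number of exponential sensors was later derived in [4]. A slotted counterpart of the M-D system was studied in [5], which reports an average AoI reduction of up to 39.74%.

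Akar and Ulukus [6] found the AoI and PAoI distributions of the dual-server system by means of absorbing Markov chains. They also proposed a policy with freezing and preemption. Their method extends to phase-type service times, and Feng *et al.* [7] developed its discrete-time version.

Our distributional formulas build on three known ideas. Fidler *et al.* [8] wrote the age of a parallel system as the minimum of the ages of its branches, whose tails multiply under independence. Inoue *et al.* [9] expressed the AoI distribution through the distributions of delay and peak age. Rossi *et al.* [10] computed the rate of useful updates from overtaking probabilities for two M/M/1 queues.

The service time distribution has been optimized in other queueing models. Deterministic arrivals and service are optimal in the G/G/1/1 system with blocking [11]. In contrast, Talak *et al.* [12], [13] showed that heavy-tailed service minimizes the age in preemptive and infinite-server queues. The idea that rare long services can help comes from those works.

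### B. Motivation

The dual-queue results above evaluate a system once its service distributions have been chosen. They do not say whether another choice can beat the M-D system, or where the improvement must end. The answer is not suggested by single-queue results, because two deterministic sensors with independent phases are worse than two exponential ones. The optimization is also nonconvex and infinite-dimensional. We are not aware of an earlier solution.

### C. Main Contributions

All results concern independent, stationary, zero-wait sensors without preemption.

1. We find the exact infimum of the average AoI of the dual-queue system over all service time distributions, for every pair of rates. At equal rates, this raises the 39.7% reduction of [3] to a supremum of 43.75%. This is our main result.
2. We give the AoI and PAoI distributions for $N$ sensors with arbitrary finite-mean service times. For one exponential and one general sensor, we obtain closed forms that contain all four propositions of [3].
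3. For $N\ge2$ sensors with given rates, we find the infimum of the average PAoI exactly and that of the average AoI within a factor of two.

Section II states the model and the results. Section III treats general service times, and Section IV proves the main result. Section V gives numerical values, and Section VI concludes.

## II. System Model and Main Results

### A. Multi-Queue Model

There are $N$ sensors observing one process. Each generates a new update at the instant its previous update is delivered. The service times of sensor $i$ are i.i.d. copies of a random variable $S_i>0$ with finite mean $1/\mu_i$. The monitor keeps the newest update it has received. Hence
$$\Delta(t)=\min_i\Delta_i(t),$$
where $\Delta_i(t)$ is the age of the last update delivered by sensor $i$. For $N=2$ we call the sensors A and B and refer to the **G-G system**. If $S_A$ is exponential, we refer to the **M-G system**.

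The delivery instants of the sensors form independent stationary renewal processes. The average AoI is $\bar\Delta=\mathbb E[\Delta(0)]$, which may be infinite. A delivery is *fresh* if it lowers $\Delta(t)$. We write $\Phi$ for the age just before a typical fresh delivery, and $\bar\Delta^{\rm peak}=\mathbb E[\Phi]$.

If at most one service distribution is lattice, as in the M-M and M-D systems, the joint process is ergodic [14] and these quantities equal the long-run sample averages. Otherwise they include an average over the random phases. Deliberately synchronized sensors are outside the model.

Throughout, $x_+=\max(x,0)$, and a prime on a random variable denotes an independent copy. Define
$$f_i(y)=\Pr\{S_i\le y<S_i+S_i'\},\qquad H_i(x)=1-\mu_i\int_0^x f_i(y)\,dy,\qquad H_{-i}=\prod_{j\ne i}H_j. \tag{1}$$

### B. Summary of the Main Results

**Proposition 1.** *For any $N$ and any service distributions as above,*
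$$\Pr\{\Delta(0)>x\}=\prod_i H_i(x),\qquad \bar\Delta=\int_0^\infty\prod_iH_i(x)\,dx. \tag{2}$$
*Fresh deliveries occur at rate $\lambda=\sum_i\mu_i\mathbb E[H_{-i}(S_i)]$, and*
$$\Pr\{\Phi>x\}=\frac1\lambda\sum_i\mu_i\,\mathbb E\big[\mathbf 1\{S_i+S_i'>x\}\,H_{-i}(\max(x,S_i))\big], \tag{3}$$
$$\bar\Delta^{\rm peak}=\frac1\lambda\Big(1+\sum_i\mu_i\,\mathbb E[S_iH_{-i}(S_i)]\Big). \tag{4}$$

*Proof:* See Section III-A.

**Proposition 2.** *In the M-G system, write $\mu=\mu_A$, $\nu=\mu_B$, and $L_k=\mathbb E[(\mu S_B)^ke^{-\mu S_B}]$. Then*
$$\bar\Delta_{\text{M-G}}=\frac2\mu-\frac{\nu}{\mu^2}\big[3L_0(1-L_0)+L_1(1-2L_0)\big], \tag{5}$$
$$\bar\Delta^{\rm peak}_{\text{M-G}}=\frac{2\mu+\nu\,[L_2+2L_0(L_0+L_1-1)]}{\mu\,[\mu+\nu(L_0^2+L_1)]}. \tag{6}$$

*Proof:* See Section III-B.

*Remark 1.* An exponential $S_B$ has $L_k=k!\,\nu\mu^k/(\mu+\nu)^{k+1}$, and a deterministic one has $L_k=(\mu/\nu)^ke^{-\mu/\nu}$. Substitution gives Propositions 1–4 of [3].

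**Proposition 3 (main result).** *In the G-G system with fixed rates $\mu_A\ge\mu_B>0$,*
$$\inf\bar\Delta_{\text{G-G}}=\frac{3}{2\mu_A}-\frac{3\mu_B}{8\mu_A^2}, \tag{7}$$
*where the infimum is over all pairs of service distributions with these rates.*

*For $0<\varepsilon\le1/3$, take $S_A\equiv1/\mu_A$. Let $S_B$ equal $1/(2\mu_A)$ with probability $1-\varepsilon$, and otherwise equal the value that makes its mean $1/\mu_B$. This pair has*
$$\bar\Delta_{\text{G-G}}=\frac{3}{2\mu_A}-\frac{(1-\varepsilon)(9+4\varepsilon)}{24}\cdot\frac{\mu_B}{\mu_A^2}, \tag{8}$$
*which tends to (7) as $\varepsilon\to0$.*

*Proof:* See Section IV.

*Remark 2.* For $\mu_A=\mu_B=\mu$, the infimum is $9/(8\mu)$. This is 43.75% below the average AoI $2/\mu$ of a single exponential queue. The best single queue of rate $\mu_A$ is deterministic and has average AoI $3/(2\mu_A)$. A second sensor lowers this optimum by exactly the fraction $\mu_B/(4\mu_A)$.

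**Proposition 4.** *Fix $N\ge2$ and rates $\mu_1,\dots,\mu_N$, and let $J=\int_0^\infty\prod_i(1-\mu_ix)_+\,dx$. Over all service distributions with these rates,*
$$\inf\bar\Delta^{\rm peak}=\frac1{\sum_i\mu_i},\qquad 2J\le\inf\bar\Delta\le4J. \tag{9}$$

*Proof:* See Section III-C.

*Remark 3.* For equal rates, $J=1/((N+1)\mu)$, so the best average AoI has order $1/N$. Exponential sensors do not reach this order. By (2) and $\ln(1+x)\ge x-x^2/2$, their average AoI is $\mu^{-1}\int_0^\infty(1+x)^Ne^{-Nx}dx\ge\mu^{-1}\sqrt{\pi/(2N)}$.

## III. AoI of Systems with General Service Times

### A. AoI and PAoI Analysis

Suppose sensor $i$ has just delivered an update with service time $S_i$, and its next service lasts $S_i'$. During that service, $\Delta_i$ runs through $[S_i,S_i+S_i')$ at unit speed. Such cycles occur at rate $\mu_i$, so $\Delta_i(0)$ has density $\mu_if_i$ and tail $H_i$. Independence gives (2).

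Next consider a delivery of sensor $i$ with service time $S_i$, preceded by a service time $S_i'$. At this instant $\Delta_i$ falls from $S_i+S_i'$ to $S_i$. The other sensors are stationary and independent of sensor $i$. Therefore, almost surely none of them delivers at the same instant, and their minimum age $M_i$ has tail $H_{-i}$ and is independent of $(S_i,S_i')$.

The delivery is fresh exactly when $S_i<M_i$, and its peak is then $\min(S_i+S_i',M_i)$. Weighting sensor $i$ by its delivery rate $\mu_i$ gives the formula for $\lambda$ and (3).

Each peak equals the service time of the fresh update plus the downward jump of $\Delta$. The expected total size of the jumps per unit time is
$$\sum_i\mu_i\,\mathbb E\int_{S_i}^{S_i+S_i'}H_{-i}(y)\,dy=\int_0^\infty\sum_i\mu_if_iH_{-i}\,dy=-\int_0^\infty\frac{d}{dy}\prod_iH_i\,dy=1.$$
This gives (4) and proves Proposition 1. ∎

### B. The M-G System

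Here $H_A(x)=(1+\mu x)e^{-\mu x}$. Integrating over $[S_B,S_B+S_B')$ and taking expectations gives
$$\int_0^\infty f_B(y)e^{-\mu y}dy=\frac{L_0(1-L_0)}{\mu},\qquad \int_0^\infty f_B(y)(k+\mu y)e^{-\mu y}dy=\frac{W_k}{\mu},$$
where $W_k=(k+1)L_0(1-L_0)+L_1(1-2L_0)$.

Since $\mathbb E[\min(\Delta_A(0),y)]=[2-(2+\mu y)e^{-\mu y}]/\mu$ and $\Delta_B(0)$ has density $\nu f_B$, the average AoI is $2/\mu-\nu W_2/\mu^2$. This is (5). In the same way,
$$\mu\,\mathbb E[H_B(S_A)]=\mu-\nu L_0(1-L_0),\qquad \mu\,\mathbb E[S_AH_B(S_A)]=1-\nu W_1/\mu.$$
Directly from the form of $H_A$,
$$\nu\,\mathbb E[H_A(S_B)]=\nu(L_0+L_1),\qquad \nu\,\mathbb E[S_BH_A(S_B)]=\nu(L_1+L_2)/\mu.$$
Inserting these four terms into (4) gives (6) and proves Proposition 2. ∎

### C. Limits for $N$ Sensors

*1) Average PAoI:* The lower bound follows from (4) and $\lambda\le\sum_i\mu_i$.

For small $\varepsilon$, let $S_i=1/\varepsilon$ with probability $\alpha_i$ and $S_i=\varepsilon$ otherwise, with $\alpha_i$ chosen to give mean $1/\mu_i$. Then $\alpha_i\le\varepsilon/\mu_i$ and $H_i(\varepsilon)=1$. Also,
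$$H_i(1/\varepsilon)=\mu_i\,\mathbb E[(S_i+S_i'-1/\varepsilon)_+]\le\mu_i(2\alpha_i\varepsilon+\alpha_i^2/\varepsilon)\to0.$$
It follows that $\lambda\ge\sum_i\mu_i(1-\alpha_i)\to\sum_i\mu_i$. Since $N\ge2$, we also have $\mu_i\mathbb E[S_iH_{-i}(S_i)]\le\mu_i\varepsilon+H_{-i}(1/\varepsilon)\to0$. Thus (4) tends to $1/\sum_i\mu_i$.

*2) Average AoI:* The event $\Delta_i(0)\le x$ requires two deliveries of sensor $i$ in $[-x,0]$, where the expected number is $\mu_ix$. Markov's inequality gives $H_i(x)\ge(1-\mu_ix/2)_+$, and so $\bar\Delta\ge2J$.

Now let $S_i$ equal $\varepsilon$ or $2/\mu_i-\varepsilon$ with equal probability. Then $f_i$ vanishes beyond $4/\mu_i$, and it tends to $1/4$ almost everywhere on $(0,4/\mu_i)$ as $\varepsilon\to0$. Bounded convergence gives $H_i(x)\to(1-\mu_ix/4)_+$ and $\bar\Delta\to4J$. This proves Proposition 4. ∎

## IV. Minimum AoI of the G-G System

We choose the time unit so that $\mu_A=1$, and put $\rho=\mu_B\le1$. The lower bound uses only the averages of $H_A$ and $H_B$ over $[0,1]$, $[1,2]$ and $[2,4]$. We first show that these averages obey linear constraints that hold for every distribution of mean one. The problem then reduces to checking a few vertices. A truncation argument handles $\rho<1$.

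### A. Statistics of One Sensor

For a service time $S$, let $f$ be as in (1), and put
$$h(c)=\Pr\{S>c\},\qquad m(x)=\int_0^xh(c)\,dc=\mathbb E[\min(S,x)].$$
The function $m$ is concave, with $m(0)=0$. Define
$$U_x=\int_0^x(x-y)f(y)\,dy=\tfrac12\,\mathbb E\big[(x-S)_+^2-(x-S-S')_+^2\big]. \tag{10}$$
A sensor of rate $\mu$ then satisfies $\int_0^xH=x-\mu U_x$.

We need a second form of $U_x$. The part of $[0,x]$ covered by $[0,S)\cup(x-S',x]$ has length $\min(S+S',x)$. By inclusion–exclusion,
$$\int_0^xf=\mathbb E[\min(S+S',x)]-m(x)=m(x)-\int_0^xh(a)h(x-a)\,da.$$
Integrate in $x$ and split the resulting double integral according to its larger variable. This gives
$$U_x=\int_0^xh(c)\,\kappa_x(c)\,dc,\qquad \kappa_x(c)=x-c-2m(\min(c,x-c)). \tag{11}$$
The integrand at $c$ depends only on $h$ over $[0,c]$. Therefore, replacing $S$ by $\min(S,c_0)$ deletes exactly the part $c>c_0$ of this integral.

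When $\mathbb E[S]=1$, set
$$p=U_1,\qquad w=U_1+U_2-\tfrac12,\qquad z=\tfrac52-U_1-U_4,\qquad \xi=w-2p,\qquad Y=w+z. \tag{12}$$
Then
$$\int_0^1H=1-p,\qquad\int_1^2H=\tfrac12-\xi,\qquad\int_2^4H=Y. \tag{13}$$
In particular, $p\ge0$ and $Y\ge0$.

**Lemma 1.** *For every service distribution of mean one,*
$$\xi\le\tfrac18,\qquad \xi+3w\le\tfrac45,\qquad \xi\le z, \tag{14}$$
*and the following five quantities are nonnegative:*
$$\begin{gathered}I_1=1-4w,\qquad I_2=3z-w,\qquad I_3=1+2z-8w,\\ I_4=1+25z-5w-16p,\qquad I_5=3+14z-40p.\end{gathered} \tag{15}$$

*Proof:* See the Appendix.

### B. Two Sensors of Equal Rate

**Lemma 2.** *Take two distributions of mean one, and mark the statistics of the second with hats. Then*
$$(1-p)(1-\hat p)+(\tfrac12-\xi)(\tfrac12-\hat\xi)+\tfrac12Y\hat Y\ge\tfrac98. \tag{16}$$

*Proof:* Twice the difference between the two sides is
$$T=T_0+2p\hat p+2\xi\hat\xi,\qquad\text{where}\qquad T_0=\tfrac14-w-\hat w+Y\hat Y.$$

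*1) The case $\xi\hat\xi\ge0$:* It suffices to show $T_0\ge0$. If $\hat w\le0$, this follows from $w\le1/4$.

Otherwise, Lemma 1 gives $0<\hat w\le1/4$ and $\hat z\ge\max(\hat w/3,\,4\hat w-1/2)$. The expression $T_0$ is affine in $(\hat w,\hat z)$ and nondecreasing in $\hat z$. It is therefore enough to check the three vertices
$$(\hat w,\hat z)=(0,0),\quad(\tfrac3{22},\tfrac1{22}),\quad(\tfrac14,\tfrac12). \tag{17}$$
At these points $T_0$ equals $I_1/4$, $(I_1+4I_3)/44$ and $I_2/4$, respectively. All three are nonnegative.

*2) The case $\xi\hat\xi<0$:* By symmetry, assume $\hat\xi>0$. Using $2\hat p=\hat w-\hat\xi$ and $\xi=w-2p$, we obtain
$$T=\tfrac14-\hat w-(1-2\hat\xi-\hat Y)\,w-(5\hat\xi-\hat w)\,p+\hat Yz,\qquad \hat Y=\hat w+\hat z. \tag{18}$$
This is affine in $(\hat w,\hat\xi,\hat z)$, and the coefficient of $\hat z$ is $Y\ge0$. By Lemma 1 and $\hat p\ge0$,
$$0\le\hat\xi\le\min(\hat w,\ \tfrac18,\ \tfrac45-3\hat w),\qquad\hat w\le\tfrac14,\qquad \hat z\ge\max(\hat\xi,\ \tfrac13\hat w,\ 4\hat w-\tfrac12).$$
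We may lower $\hat z$ to this maximum.

The first two constraints define the pentagon in the $(\hat w,\hat\xi)$ plane with vertices
$$(0,0),\quad(\tfrac18,\tfrac18),\quad(\tfrac9{40},\tfrac18),\quad(\tfrac14,\tfrac1{20}),\quad(\tfrac14,0).$$
The segments joining $(\tfrac3{22},\tfrac1{22})$ to $(0,0)$, $(\tfrac3{22},0)$ and $(\tfrac5{32},\tfrac18)$ cut it into three convex polygons. On each of them the maximum is affine. Hence it suffices to check eight vertices.

The three vertices with $\hat\xi=0$ are those of (17), and there $T=T_0+p\hat w\ge0$. Table I evaluates (18) at the other five. Every entry is nonnegative by Lemma 1. ∎

**Table I.** Values of $T$ at the vertices with $\hat\xi>0$.

| $(\hat w,\hat\xi,\hat z)$ | $T$ from (18) | Equal to |
|---|---|---|
| $(\frac18,\frac18,\frac18)$ | $(1-4w-4p+2z)/8$ | $(4I_1+3I_3+I_5)/80$ |
| $(\frac5{32},\frac18,\frac18)$ | $3(1-5w-5p+3z)/32$ | $3(5I_3+I_5)/256$ |
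| $(\frac9{40},\frac18,\frac25)$ | $(1-5w-16p+25z)/40$ | $I_4/40$ |
| $(\frac14,\frac1{20},\frac12)$ | $3(5z-w)/20$ | $3(3I_2+Y)/40$ |
| $(\frac3{22},\frac1{22},\frac1{22})$ | $(5-32w-4p+8z)/44$ | $(14I_1+33I_3+I_5)/440$ |

### C. Lower Bound for Arbitrary Rates

Let $p,w,z,\xi,Y$ refer to sensor A. The averages of $H_A$ over $[0,1]$, $[1,2]$ and $[2,4]$ are
$$a_0=1-p,\qquad a_1=\tfrac12-\xi,\qquad a_2=\tfrac12Y.$$
Since $H_A$ is nonincreasing, $a_0\ge a_1\ge a_2\ge0$. By (12) and (14),
$$a_0+a_1+a_2=\tfrac32+\tfrac12(z-\xi)\ge\tfrac32. \tag{19}$$

Let $h$, $m$, $\kappa_x$ and $U_x$ refer to sensor B. By Chebyshev's integral inequality, the average of a product of two nonincreasing functions over an interval is at least the product of their averages. Apply this to (2) on the three intervals, and discard the integral beyond $4$. The result is
$$\bar\Delta_{\text{G-G}}\ge a_0+a_1+2a_2-\rho\,\Lambda(U), \tag{20}$$
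where
$$\Lambda(U)=(a_0-a_1)U_1+(a_1-a_2)U_2+a_2U_4.$$

We now compare $S_B$ with a service time $\hat S$ of mean one. If $\rho=1$, let $\hat S=S_B$. If $\rho<1$, choose $c_0\ge1$ with $m(c_0)=1$ and let $\hat S=\min(S_B,c_0)$. We claim that
$$U_1=\hat U_1,\qquad U_2\le\hat U_2,\qquad U_4\le\hat U_4+\frac1\rho-1. \tag{21}$$

This is trivial for $\rho=1$, so let $\rho<1$. For $c\ge c_0$ we have $m(c)\ge1$, and concavity gives $m(y)\ge y/c$ for $0\le y\le c$. Consequently, for $c\ge c_0$,
$$\begin{aligned}
\kappa_2(c)&\le(2-c)(1-2/c)\le0&&\text{if }c\le2,\\
\kappa_4(c)&\le2-c\le1&&\text{if }c\le2,\\
\kappa_4(c)&\le(4-c)(c-2)/c\le1&&\text{if }2\le c\le4.
\end{aligned}$$
Since $\int_{c_0}^\infty h=1/\rho-1$, the claim follows from (11).

The coefficients of $\Lambda$ are nonnegative, so (21) gives
$$\rho\Lambda(U)\le\rho\Lambda(\hat U)+(1-\rho)a_2.$$
Lemma 2, applied to $S_A$ and $\hat S$, states that $a_0+a_1+2a_2-\Lambda(\hat U)\ge9/8$. Substituting both facts into (20) and using (19), we get
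$$\bar\Delta_{\text{G-G}}\ge(1-\rho)(a_0+a_1+a_2)+\frac{9\rho}8\ge\frac32-\frac{3\rho}8. \tag{22}$$

### B′. Achievability

Let $S_A\equiv1$. Then $H_A(x)$ equals $1$ on $[0,1]$, equals $2-x$ on $[1,2]$, and vanishes afterwards.

Let $S_B=1/2$ with probability $1-\varepsilon$, and $S_B=\frac12+(\frac1\rho-\frac12)/\varepsilon$ otherwise. Its mean is $1/\rho$, and its larger value is at least $2$ when $\varepsilon\le1/3$. Thus $f_B$ equals $0$ on $[0,\frac12)$, $1-\varepsilon$ on $[\frac12,1)$, and $\varepsilon(1-\varepsilon)$ on $[1,2)$. By (2),
$$\bar\Delta_{\text{G-G}}=\frac32-\rho(1-\varepsilon)\left[\frac18+\int_1^2(2-x)\Big(\frac12+\varepsilon(x-1)\Big)dx\right]=\frac32-\rho(1-\varepsilon)\Big(\frac38+\frac\varepsilon6\Big).$$
Restoring the time unit gives (8). Letting $\varepsilon\to0$ shows that (22) is sharp, which proves Proposition 3. ∎

## V. Numerical Results

Table II evaluates the exact formulas at $\mu_A=\mu_B=1$. A moderate long service already suffices to beat the M-D system. For $\varepsilon=1/5$, sensor B takes only the values $1/2$ and $3$.

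**Table II.** Average AoI at unit service rates.

| System | Average AoI | Reduction |
|---|---|---|
| One exponential sensor | 2 | – |
| One deterministic sensor | 1.5 | 25% |
| D-D with independent phases | 1.3333 | 33.3% |
| M-M [3] | 1.25 | 37.5% |
| M-D [3] | 1.2052 | 39.7% |
| Pair (8), $\varepsilon=1/5$ | 1.1733 | 41.3% |
| Pair (8), $\varepsilon=1/10$ | 1.1475 | 42.6% |
| Pair (8), $\varepsilon=1/100$ | 1.1271 | 43.6% |
| Infimum over all pairs | 1.125 | 43.75% |

The extremal pair has a simple interpretation. As $\varepsilon\to0$, sensor B spends half of the time in runs of short services, during which the average age is $3/4$. It spends the other half in long services, during which sensor A holds the average age at $3/2$. The mean of these two values is $9/8$.

## VI. Conclusion

For two independent, stationary, zero-wait sensors with i.i.d. service times and rates $\mu_A\ge\mu_B$, the infimum of the average AoI is $3/(2\mu_A)-3\mu_B/(8\mu_A^2)$. The family that approaches it uses different distributions at the two sensors, even when their rates are equal. We also extended the formulas of [3] to any number of sensors and to arbitrary finite-mean service times.

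For three or more sensors, we located the infimum of the average AoI only within a factor of two. Our lower bounds do not cover waiting, preemption, or synchronized sensors.

## Appendix: Proof of Lemma 1

### A. Exact Expressions

Let $\mathbb E[S]=1$. Put $X=\min(S,2)$, $t=(1-X)_+$ and $u=(X-1)_+$. Then $t,u\in[0,1]$, $tu=0$ and $X=1-t+u$. Define
$$\begin{gathered}
\varphi=\mathbb E[t],\qquad g=\mathbb E[u],\qquad P=\tfrac12\mathbb E[t^2],\qquad Q=\tfrac12\mathbb E[u^2],\qquad n=\mathbb E[(t-\tfrac12)_+],\\
R=\tfrac12\mathbb E[(t+t'-1)_+^2],\qquad Z_+=\tfrac12\mathbb E[(X+X'-2)_+^2],\qquad Z_-=\tfrac12\mathbb E[(2-X-X')_+^2].
\end{gathered}$$
Let $\gamma=g-Q$ and $\sigma=\varphi-g$. Note that
$$\sigma=1-\mathbb E[X]=\int_2^\infty h\ge0,\qquad Z_++Z_-=2P+2Q+\sigma^2.$$

Formula (10) gives $U_1=P-R$ and $U_2=\frac12+\sigma+P+Q-Z_-$.

For $U_4$, split (11) at $c=2$. The first part is the value of $U_4$ for $X$, which by (10) equals $\frac52-\sigma-\sigma^2-P-Q$. The second part is
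$$K=\int_2^4h(c)\,\psi(4-c)\,dc,\qquad\text{where }\psi(x)=x-2m(x).$$
Therefore
$$p=P-R,\qquad z=\sigma+\sigma^2+Q+R-K, \tag{23}$$
$$w=\sigma+2P+Q-R-Z_-=\sigma-\sigma^2+Z_+-Q-R. \tag{24}$$

Let $\chi(t,u)=t^2-(t-u)_+^2$ and $C=\mathbb E[\chi(t',u)]$. Checking the cases in which $X$ and $X'$ lie on either side of $1$ shows that
$$(X+X'-2)_+^2=(u+u')^2-2t'u-2tu'+\chi(t',u)+\chi(t,u').$$
Hence $Z_+=2Q+g^2-2\varphi g+C$, and
$$w=\sigma-\sigma^2+g^2-2\varphi g+Q+C-R=\varphi-\varphi^2-\gamma+C-R. \tag{25}$$

### B. Auxiliary Bounds

*1) Bounds on $R$ and $p$:* On $[0,1]$ we have $(t+t'-1)_+^2\ge4(t-\frac12)_+(t'-\frac12)_+$ and $t^2\le\frac t2+(t-\frac12)_+$. Taking expectations gives
$$R\ge2n^2,\qquad p\le\frac{\sigma+g}4+\frac n2-R. \tag{26}$$

*2) Bounds on $g$:* Let $q=\Pr\{u>0\}$ and $\delta=1-2\sigma+2n$. Since $t\le\frac12\mathbf 1\{u=0\}+(t-\frac12)_+$ and $0\le u\le1$,
$$h(2)\le2Q\le g\le q\le1-2\varphi+2n=\delta-2g,\qquad0\le\gamma\le q/2. \tag{27}$$
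The inequality $u\le u^2+\frac14\mathbf 1\{u>0\}$ gives $g\le2Q+q/4$. Combining this with (27), and applying Jensen's inequality to $u^2$, we get
$$g\le\frac{\delta+8Q}6,\qquad g^2\le2Q. \tag{28}$$

*3) Bounds on $w$:* For fixed $u\in[0,1]$, the function $\chi(\cdot,u)$ is convex, and
$$\chi(0,u)=0,\qquad\chi(\tfrac12,u)\le u-\tfrac34u^2,\qquad\chi(1,u)=2u-u^2.$$
Linear interpolation at the nodes $\{0,1\}$, and then at $\{0,\frac12,1\}$, yields
$$\chi(t,u)\le t(2u-u^2),\qquad\chi(t,u)\le2t(u-\tfrac34u^2)+(t-\tfrac12)_+u^2.$$
Thus $C\le2\varphi\gamma$ and $C\le2\varphi g-3\varphi Q+2nQ$. By (25),
$$w\le\varphi-\varphi^2+(2\varphi-1)\gamma-R, \tag{29}$$
$$w\le\sigma-\sigma^2+g^2+Q(1-3\varphi+2n)-R. \tag{30}$$
Since $g^2\le2Q$ and $2n\le\varphi$, (30) implies
$$w\le\sigma-\sigma^2+3Q-R. \tag{31}$$

*4) Bounds on $z$:* The function $\psi$ is convex, with $\psi(0)=0$, $\psi(1)=2\varphi-1$ and $\psi(2)=2\sigma$. In particular, $\psi(x)\le\sigma x$ on $[0,2]$. Using $\int_2^\infty h=\sigma$ and $2h(2)\le m(2)=1-\sigma$, we obtain
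$$K\le2\sigma^2,\qquad K\le2\sigma h(2)\le\sigma(1-\sigma). \tag{32}$$
Averaging these bounds with weights $1/3$ and $2/3$ gives $K\le2\sigma/3$.

The trapezoidal rule overestimates the integral of the convex function $\psi_+$. Together with (27), it gives
$$K\le h(2)\int_0^2\psi_+\le2Q\big[\sigma+(2\varphi-1)_+\big]\le2\sigma Q+4Q(n-Q)_+\le2\sigma Q+n^2.$$
So (23) yields
$$z\ge\tfrac13\sigma+\sigma^2+Q+R, \tag{33}$$
$$z\ge\sigma+\sigma^2+(1-2\sigma)Q+R-n^2. \tag{34}$$

### C. Verification of the Inequalities

*1) $I_1$ and the first two inequalities of (14):* Let $V=2P-\varphi^2$ be the variance of $t$. By (23) and (29),
$$\xi\le\varphi(1-2\varphi)+(2\varphi-1)\gamma+R-V.$$

Suppose $\varphi\le1/2$. Then $(t+t'-1)_+\le|t+t'-2\varphi|$, so $R\le V$. Hence
$$w\le\varphi-\varphi^2\le\tfrac14,\qquad\xi\le\varphi-2\varphi^2\le\tfrac18,\qquad\xi+3w\le4\varphi-5\varphi^2\le\tfrac45.$$

Suppose instead that $\varphi=\frac12+\theta$ with $\theta>0$. By (27), $\gamma\le n-\theta$. Then (26) and (29) give
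$$w\le\tfrac14-3\theta^2+2\theta n-2n^2\le\tfrac14.$$
Moreover, $R\le\frac12\mathbb E[(t+t'-1)^2]=V+2\theta^2$, so $\xi\le\theta(2\gamma-1)\le0$. All three inequalities hold in this case too.

*2) The inequality $\xi\le z$:* By (23) and (24), $z-\xi=\sigma^2+Z_--K$. Jensen's inequality gives $Z_-\ge2\sigma^2$, and (32) gives $K\le2\sigma^2$.

*3) $I_2$:* By (31) and (33), $I_2\ge4\sigma^2+4R\ge0$.

*4) $I_3$:* Since $\varphi=\sigma+g$, (30) reads
$$w\le\sigma-\sigma^2+g(g-3Q)+Q(1-3\sigma+2n)-R.$$
The function $g\mapsto g(g-3Q)$ is nondecreasing for $g\ge2Q$. By (27) and (28),
$$g(g-3Q)\le\frac{(\delta+8Q)(\delta-10Q)}{36}.$$
Combining this with (34) and $R\ge2n^2$, and expanding $\delta$, we find
$$\begin{aligned}
\tfrac92I_3&\ge41\sigma^2-23\sigma+\tfrac72+77n^2-4n+8\sigma n+80Q^2+(86\sigma-68n-25)Q\\
&=5\big(4Q+2\sigma-\tfrac{17}{10}n-\tfrac58\big)^2+21\big(\sigma+n-\tfrac14\big)^2+6\sigma Q+\big(\tfrac{831}{20}n^2-\tfrac{33}8n+\tfrac{15}{64}\big).
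\end{aligned}$$
The last quadratic has negative discriminant, so $I_3\ge0$.

*5) $I_4$:* By (26), (31), (33) and $2Q\ge g^2$,
$$I_4\ge1+\big(30\sigma^2-\tfrac23\sigma\big)+(5g^2-4g)+(92n^2-8n)\ge1-\tfrac1{270}-\tfrac45-\tfrac4{23}>0.$$

*6) $I_5$:* By (26) and (28),
$$40p\le\tfrac53+\tfrac{20}3\sigma+\tfrac{40}3Q+\tfrac{70}3n-40R.$$
With (33) and $R\ge2n^2$, this gives
$$I_5\ge\tfrac43+(14\sigma^2-2\sigma)+\big(108n^2-\tfrac{70}3n\big)\ge\tfrac43-\tfrac1{14}-\tfrac{1225}{972}=\tfrac{11}{6804}>0.$$
All the inequalities of Lemma 1 are now established. ∎
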